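# Sharp Cost Thresholds for Identifying Dynamic Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine for which social costs an optimal dynamic community structure can be computed in polynomial time, assuming P ≠ NP. In the Minimum Community Interpretation problem, individuals pay fixed costs $\alpha>0$ for switching, $\beta_1\ge0$ for being absent, and $\beta_2>0$ for visiting. When all individuals are observed at all times, bipartite matching is known to be optimal if $\alpha\le\beta_2/2$. We show that this case is NP-hard for every larger $\alpha$. If the number $k$ of groups per time step is also bounded, the threshold moves from $1/2$ to $2/3$. The problem is then polynomial for every fixed $k$ when $\alpha\le2\beta_2/3$, and NP-hard already for $k=7$ when $\alpha>2\beta_2/3$. Between the two thresholds it is W[1]-hard in $k$. Neither threshold depends on the absence cost. For fully observed inputs with fixed $k$ and any fixed costs, we also give a linear-time approximation scheme. If individuals may be unobserved, the problem is APX-hard for all such costs, even with $k\le3$.

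**Keywords:** Community Identification, Dynamic Social Networks, Parameterized Complexity, Approximation Schemes.

## 1. INTRODUCTION

A record of a social population is often a sequence of snapshots, each showing who was gathered with whom. The gatherings are brief, while the communities behind them last. Building on Berger-Wolf and Saia [5], Tantipathananandh, Berger-Wolf and Kempe [12] posed the recovery of these communities as a coloring problem and proved it NP-complete and APX-hard.

Tantipathananandh and Berger-Wolf [11] studied the version with three costs: $\alpha$ for a switch, $\beta_1$ for an absence, and $\beta_2$ for a visit. They gave a $\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$-approximation in general. When nobody is ever unobserved, they showed that matching the groups of consecutive snapshots is a $\max\{1,2\alpha/\beta_2\}$-approximation. In particular, matching is exact when $\alpha\le\beta_2/2$.

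This raises a question that, to our knowledge, has not been studied. *Does the problem become hard exactly where matching stops being exact, and does it help if only a few groups meet at a time?* The number of groups per snapshot is a natural parameter. Every data set in [11] averages fewer than seven, including one with 2510 individuals. Parameterized results are known for other temporal clustering objectives, such as cluster editing [7] and modularity [1], but those have different inputs and costs.

In this paper, we answer the question for every triple of costs. Table 1 gives the answer, where $k$ is the largest number of groups in a snapshot.

| Costs | All observed, $k$ unbounded | All observed, $k$ fixed | Some unobserved, $k\le3$ |
|---|---|---|---|
| $0<\alpha/\beta_2\le1/2$ | polynomial [11] | polynomial [11] | APX-hard |
| $1/2<\alpha/\beta_2\le2/3$ | NP-hard, W[1]-hard in $k$ | polynomial | APX-hard |
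| $\alpha/\beta_2>2/3$ | NP-hard | NP-hard for $k\ge7$ | APX-hard |

**Table 1: Complexity for fixed costs with $\alpha,\beta_2>0$ and any $\beta_1\ge0$. The whole middle column has a linear-time approximation scheme.**

The thresholds have a common source. A visit lasting $j$ steps avoids at most $j+1$ switches, so it can pay off only if $\alpha/\beta_2>j/(j+1)$. Once one-step visits pay off, an individual's best choice may depend on arbitrarily old snapshots. We show that this dependence passes only through strict alternation between two communities, which keeps the joint state of the whole population small. Once two-step visits pay off, an alternation can leave every third step free, and that is enough to encode a graph.

Our exact algorithm runs in time $n^{2k+O(1)}T^{O(k^2)}$ for $n$ individuals and $T$ time steps. Between the thresholds, an exponent of $n$ linear in $k$ is necessary under the Exponential Time Hypothesis (ETH). For fully observed inputs with fixed $k$, our approximation scheme replaces the factor $2\alpha/\beta_2$ of [11] by $1+\varepsilon$.

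## 2. PRELIMINARIES

### 2.1 Notations and Definitions

We use the model of [11]. An *interaction sequence* $\mathcal H=\langle H_1,\dots,H_T\rangle$ on $n$ individuals has, at each time $t$, a family $H_t$ of disjoint nonempty *groups*. Its *width* is $k=\max_t|H_t|$. It is *complete* if every individual is in a group at every time.

A *group coloring* $\chi$ assigns colors from $\mathbb N$ to the groups, with distinct colors on groups of the same time. A color is *present* at time $t$ if some group of $H_t$ has it. A *trajectory* of an individual is a sequence of colors $y_1,\dots,y_T$. The individual pays

- $\alpha$ for each $t<T$ with $y_t\ne y_{t+1}$ (a switch);
- $\beta_1$ for each $t$ at which a group not containing it has color $y_t$ (an absence);
- $\beta_2$ for each $t$ at which it is in a group whose color is not $y_t$ (a visit).

An individual *follows its groups* if it takes the color of its group when observed and an unused color otherwise. It then pays only for switches.

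We write $(z)_+=\max\{z,0\}$, and $[P]$ for the indicator of a condition $P$.

### 2.2 Problem Formulation

Minimum Community Interpretation asks for a group coloring and trajectories of least total cost. Throughout, the costs are fixed rationals. If $\alpha=0$ or $\beta_2=0$ the optimum is zero, so we assume $\alpha,\beta_2>0$.

Given $\chi$, the individuals do not interact. Let $c_i(\chi)$ be the least cost of a trajectory of individual $i$. It is at most $\alpha T$, and it can be computed by dynamic programming over the colors of $\chi$ and one unused color [11, 12]. Thus the problem is to minimize $\sum_i c_i(\chi)$.

The following observation lets us rescale the costs.

**PROPOSITION 1.** *Let $\mathcal H^w$ repeat each snapshot of $\mathcal H$ exactly $w$ times. Solutions of $\mathcal H$ with costs $(\alpha,w\beta_1,w\beta_2)$ and solutions of $\mathcal H^w$ with costs $(\alpha,\beta_1,\beta_2)$ can be converted into each other in polynomial time without increasing the cost.*

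PROOF. In one direction, repeat the colors. In the other, keep from each block of $w$ copies the one with the least total cost of visits and absences. Deleting time steps does not increase the number of switches. □

## 3. ALGORITHMS

All sequences in this section are complete.

### 3.1 The Cost of an Individual

Fix $\chi$ and an individual $i$, and let $x_t$ be the color of its group at time $t$. A time $t$ with $1<t<T$ is a *center* of $i$ if $x_{t-1}=x_{t+1}\ne x_t$. For a center, let
$$\omega_t=\big(2\alpha-\beta_2-\beta_1[x_{t+1}\text{ is present at time }t]\big)_+ .$$
For every other time, let $\omega_t=0$.

**PROPOSITION 2.** *If $\alpha\le2\beta_2/3$, then*
$$c_i(\chi)=\alpha\sum_{t<T}[x_t\ne x_{t+1}]-\max_S\sum_{t\in S}\omega_t,$$
*where $S$ ranges over sets containing no two consecutive times.*

PROOF. Take an optimal trajectory with the fewest visits, and consider a maximal run of $j$ consecutive visits. The run costs at least $j\beta_2$. Following the groups instead costs at most $(j+1)\alpha$, including the transitions at both ends. It costs at most $j\alpha$ if the run contains time $1$ or $T$.

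If $j\ge2$, then $(j+1)\alpha\le j\beta_2$. If $j=1$ and the visit is at time $1$ or $T$, then $\alpha\le\beta_2$. If $j=1$ and the visit is next to a switch, then $2\alpha\le\beta_2+\alpha$. In each case the run could be removed at no extra cost, contrary to our choice.

Hence the visits occur at nonconsecutive centers $t$, with $y_t=x_{t+1}$. Conversely, any set of nonconsecutive centers defines such a trajectory. Compared with following the groups, each of its visits saves two switches and costs $\beta_2$, plus $\beta_1$ if $x_{t+1}$ is present. □

If $\alpha\le\beta_2/2$, all $\omega_t$ vanish, and we recover the exactness of matching.

### 3.2 An Exact Algorithm

Assume $\beta_2/2<\alpha\le2\beta_2/3$ and $T\ge2$. Let $M_t$ be the maximum in Proposition 2 over subsets of $\{1,\dots,t\}$, and let $e_t(i)=M_t-M_{t-1}$. Since $M_t=\max\{M_{t-1},M_{t-2}+\omega_t\}$, we have
$$e_1(i)=0,\qquad e_t(i)=(\omega_t-e_{t-1}(i))_+ .\tag{1}$$
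The total cost of $\chi$ is the sum, over $t=1,\dots,T-1$, of
$$\sum_i\big(\alpha[x_t\ne x_{t+1}]-e_t(i)\big).\tag{2}$$

#### 3.2.1 Algorithm Description

A *pattern* on a set of groups is an equivalence relation that never relates two distinct groups of the same time. It records which groups share a color. A *state* at time $t$ consists of a pattern on $H_t\cup H_{t+1}$ and the whole vector $e_t=(e_t(1),\dots,e_t(n))$.

> **Algorithm 1** ExactCommunities
>
> 1. For each pattern on $H_1\cup H_2$, store a state with $e_1=0$ and value (2).
> 2. For $t=2,\dots,T-1$, take each stored state of time $t-1$ and each extension of its pattern to $H_{t-1}\cup H_t\cup H_{t+1}$. Compute $e_t$ by (1) and add (2) to the value. Store the resulting state of time $t$, keeping the least value for each state.
> 3. Trace back from a state of least value at time $T-1$. Return the group coloring and optimal trajectories for it.

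#### 3.2.2 Performance Analysis

A vector with $n$ entries could have exponentially many values. We show that few of them occur. As in multi-pattern string matching [2], one longest match determines all the shorter ones.

**LEMMA 3.** *There is a constant $q$, depending only on the costs, such that for each $t$ the vector $e_t$ takes at most $(nT)^{2k}(T+1)^{2qk^2}$ values over all group colorings.*

PROOF. The weight of a center is either $\eta=2\alpha-\beta_2$ or $\eta-\delta$, where $\delta=\min\{\beta_1,\eta\}$. Let
$$\Lambda=\{j\delta,\ \eta-j\delta: j\in\mathbb Z\}\cap[0,\eta],\qquad q=|\Lambda|.$$
This finite set contains $0$ and is closed under $e\mapsto(\eta-e)_+$ and $e\mapsto(\eta-\delta-e)_+$.

Fix $\chi$. We give a short description from which $e_t$ can be recovered using only $\mathcal H$.

First, for $i\in g\in H_s$, let $r(i,g)$ be the largest $j$ such that the groups of $i$ at times $s,s-2,\dots,s-2j$ all have the same color. Let $i_g\in g$ maximize $r(i,g)$. At each time, at most one group has color $\chi(g)$. Hence $r(i,g)$ is the largest $j\le r(i_g,g)$ such that $i$ and $i_g$ share a group at all the times $s,s-2,\dots,s-2j$. So $i_g$ and $r(i_g,g)$ determine $r(i,g)$ for every $i\in g$. We record them for each $g\in H_t\cup H_{t+1}$, which gives at most $(nT)^{2k}$ possibilities.

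Next, let $g\in H_t$ and $h\in H_{t+1}$. For $i\in g\cap h$, put
$$d(i)=\min\{2r(i,h),\ 2r(i,g)+1\}.$$
Suppose $\chi(g)\ne\chi(h)$. Then $t,t-1,\dots,t-d(i)+1$ are centers of $i$, and $t-d(i)$ is not. In particular, $e_{t-d(i)}(i)=0$.

Along this run the colors of $i$'s groups alternate between $\chi(g)$ and $\chi(h)$. The weight of a center $s$ in the run therefore does not depend on $i$. It is determined by whether $\chi(h)$ is present at $s$ when $t-s$ is even, and by whether $\chi(g)$ is present at $s$ when $t-s$ is odd. Define $\omega_s^{gh}\in\{\eta,\eta-\delta\}$ by this rule for all $s\le t$, and let $F_s(e)=(\omega_s^{gh}-e)_+$. By (1),
$$e_t(i)=\varphi_{gh}(d(i)),\qquad\text{where }\ \varphi_{gh}(d)=F_t\circ F_{t-1}\circ\dots\circ F_{t-d+1}(0)\quad(0\le d<t).$$

Each $F_s$ is nonincreasing and nonnegative. The value $\varphi_{gh}(d+2)$ arises from the same $d$-fold composition as $\varphi_{gh}(d)$, applied to a nonnegative number instead of $0$. Thus $\varphi_{gh}$ is nondecreasing on even arguments and nonincreasing on odd arguments. If $\chi(g)=\chi(h)$, then $e_t=0$ on $g\cap h$, and we take $\varphi_{gh}=0$.

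A monotone sequence over $\Lambda$ is determined by its direction and the multiplicities of its values. So there are at most $(T+1)^{2q}$ possibilities for each of the at most $k^2$ functions $\varphi_{gh}$. These functions and the recorded data determine $e_t$. □

**THEOREM 4.** *For fixed costs with $\alpha\le2\beta_2/3$, an optimal interpretation of a complete sequence of width $k$ can be found in time $n^{2k+O(1)}T^{O(k^2)}$.*

PROOF. For $\alpha\le\beta_2/2$, use matching [11]. Otherwise, use Algorithm 1. The vector $e_t$ and the quantity (2) depend only on $e_{t-1}$ and the pattern on $H_{t-1}\cup H_t\cup H_{t+1}$.

Every group coloring gives a sequence of transitions. Conversely, every sequence of transitions is realized by a coloring: give a group of $H_{t+1}$ the color of the earlier groups to which the pattern relates it, or a new color if there are none. So the algorithm is correct, and every stored vector arises from a coloring.

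Lemma 3 bounds the number of stored vectors, and there are at most $(3k)^{3k}$ patterns on three snapshots. □

### 3.3 Approximation via Overlapping Frames

We now allow all costs. We apply the shifting technique [4, 10] along the time axis. A cut in time could make every individual switch, even when the optimum is very small. We avoid this by letting the pieces overlap and joining them at a time when few individuals are visiting.

**THEOREM 5.** *For any fixed costs and $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation for a complete sequence of width $k$ can be found in time $2^{O(k\varepsilon^{-2}\log(k/\varepsilon))}\,nT$.*

PROOF. Let $p=\lceil3/\varepsilon\rceil$ and $L=\lceil3\alpha/(\beta_2\varepsilon)\rceil$. Divide time into blocks of length $L$, the last possibly shorter. For a residue modulo $p$, call the full blocks whose index has that residue *seams*.

A *frame* runs from the start of one seam to the end of the next, except that the first frame starts at time $1$ and the last ends at time $T$. Consecutive frames overlap in a seam, and each has at most $W=(p+1)L$ steps. Solve each frame optimally by trying all group colorings from a palette of $kW+1$ colors.

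Restricting a global optimum to the frames counts only the costs inside seams twice. So for some residue, the sum $\Sigma$ of the frame optima is at most $(1+1/p)\mathrm{OPT}$.

Join the frame solutions from left to right. In each seam, choose a time $t$ at which the two solutions together have the fewest visits. Permute the palette of the later solution so that the two agree on the groups of $H_t$. Use the earlier solution through time $t$, and the later one afterwards.

An additional switch occurs only for an individual whose two colors at time $t$ differ. This individual is observed at $t$, so it is visiting in at least one of the solutions. The number of such individuals is at most $1/L$ times the number of visits of both solutions in the seam. All the joins together therefore add at most $\alpha\Sigma/(\beta_2L)$.

Trying every residue gives cost at most $(1+\varepsilon/3)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. Since $W=O(\varepsilon^{-2})$, the time bound follows. □

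## 4. HARDNESS RESULTS

We first treat complete sequences, and then sequences with unobserved individuals.

### 4.1 Hubs and Guards

In Sections 4.1–4.3, we scale the costs so that $\beta_2=1$, and we have $1/2<\alpha\le4/3$. We describe a sequence by naming its groups and then saying which group each individual attends at each time. Adding copies of individuals lets us impose constraints in order of priority.

**PROPOSITION 6.** *Let the individuals be divided into a constant number of classes $Z_1,\dots,Z_r$. Let $\mathcal S_0\supseteq\dots\supseteq\mathcal S_{r-1}\ne\emptyset$ be sets of group colorings, where $\mathcal S_0$ contains all of them. Suppose that for each $j<r$, the total cost of $Z_j$ is constant on $\mathcal S_j$ and is larger by at least a constant $\gamma>0$ on $\mathcal S_{j-1}\setminus\mathcal S_j$. Then, after adding polynomially many copies, the optimal colorings are exactly those that minimize the cost of $Z_r$ over $\mathcal S_{r-1}$.*

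PROOF. For $j=r-1,\dots,1$, take more than $\alpha Tn_j/\gamma$ copies of $Z_j$, where $n_j$ counts the individuals in later classes, including copies. Replacing a coloring in $\mathcal S_{j-1}\setminus\mathcal S_j$ by one in $\mathcal S_j$ does not change the cost of earlier classes. It saves more on $Z_j$ than the later classes can lose. □

Both constructions have four *hubs* $A,B,C,D$, each with one group at every time. All other groups are *inner* and occur at times $3,\dots,T-2$. Each hub has a *keeper*, who always attends it.

A coloring is *anchored* if each hub has one color throughout. The four hub colors are then distinct, and no inner group has any of them. The keepers cost $0$ in anchored colorings and at least $\min\{\alpha,1\}$ in all others.

Every other individual is a *tour*. It attends $A$ for at least two steps, then spends $m$ steps in inner groups or in $C$ and $D$, and then attends $B$ for the remaining steps, again at least two. The colors of the $m$ middle groups form its *word*.

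A *bond* is an interval $[s,t]$ with $s<t$ whose endpoints have the same color in the word. Its length is $t-s$. Bonds are *compatible* if their interiors are pairwise disjoint.

**LEMMA 7.** *In an anchored coloring, every tour has an optimal trajectory with the color of $A$ before its word and the color of $B$ after it. Its cost is at least*
$$\alpha+m-\max\big(b+(1-\alpha)\sigma\big),\tag{3}$$
*where the maximum is over subsequences of the word, $\sigma$ is the number of maximal constant runs of the subsequence, and $b+\sigma$ is its length. If $\alpha\le1$, the cost is also at least*
$$(m+1)\alpha-\max_{\mathcal F}\sum_{[s,t]\in\mathcal F}\big(1-(1-\alpha)(t-s)\big),\tag{4}$$
*where $\mathcal F$ ranges over compatible families of bonds.*

PROOF. Recolor the part before the word with the color of $A$. If this color already occurred there, no switch is added on balance. Otherwise we save at least two visits and add at most one switch, and $\alpha<2$. Treat the part after the word in the same way.

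The times at which the trajectory agrees with the word form a subsequence. The tour pays for $m-b-\sigma$ visits and at least $\sigma+1$ switches, which gives (3).

Consecutive equal entries of the subsequence form $b$ compatible bonds. The runs occupy disjoint time intervals, so $\sigma$ plus the total length of these bonds is at most $m$. Substituting this into (3) gives (4). □

A *link* of length $\ell\in\{1,2,3\}$ is a pair of inner groups $(g,h)$ with $h$ occurring $\ell$ steps after $g$. Its *guard* is the tour that attends $g$, then the first $\ell-1$ of the hubs $C,D$ for one step each, and then $h$. The link *holds* if $\chi(g)=\chi(h)$. Put
$$\gamma_\ell=\begin{cases}\ell\alpha-\ell+1&\text{if }\alpha\le1,\\ 2-\alpha&\text{if }\alpha>1.\end{cases}$$

**LEMMA 8.** *Let $\chi$ be anchored, and consider a link of length $\ell$ with $\gamma_\ell>0$.*

1. *If the link holds, its guard costs at least $2\alpha+\ell-1$. Equality holds if $\chi(g)$ is not present strictly between $g$ and $h$.*
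2. *Otherwise, its guard costs at least $2\alpha+\ell-1+\gamma_\ell$. Equality holds if $\alpha\le1$.*

PROOF. The word has length $\ell+1$, and its only possible bond joins its two ends. The lower bounds follow from (4) if $\alpha\le1$, and from (3) if $\alpha>1$. The equalities come from keeping the color $\chi(g)$ throughout the word in the first case, and from following the groups in the second. □

### 4.2 Between the Thresholds

We reduce from finding a clique of size $K$ in a graph on $N$ vertices. This problem is NP-hard and W[1]-hard in $K$ [9]. Under ETH it has no $f(K)N^{o(K)}$-time algorithm for computable $f$ [6].

**THEOREM 9.** *For fixed costs with $\beta_2/2<\alpha\le2\beta_2/3$, the problem on complete sequences is NP-hard, and W[1]-hard in the width $k$. Under ETH, it cannot be solved in time $f(k)\,T^{f(k)}n^{o(k)}$ for any computable $f$.*

PROOF. After adding isolated vertices, identify the vertex set with $\{0,1\}^p$, where $p=O(\log N)$. For $j,j'\le K$, let $R_{jj'}$ be equality if $j=j'$, and adjacency otherwise. A $K$-clique exists if and only if there are vertices $u^1,\dots,u^K,v^1,\dots,v^K$ with $(u^j,v^{j'})\in R_{jj'}$ for all $j,j'$.

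*Tracks.* Let $T=2p+9$. We create $K$ *left tracks*, meeting at times $3,4,6,\dots,2p+6$, and $K$ *right tracks*, meeting at times $3,5,7,\dots,2p+7$. At each of its meetings, a track has two inner groups, called lanes $0$ and $1$. The width is $4K+4$.

A transition between consecutive meetings of a track is *free* if it starts at one of the times $5,\dots,2p+4$, and *fixed* otherwise. Each track has $p$ free transitions. We add guards for all four links of each free transition, and for the two lane-preserving links of each fixed transition. These links have length at most $2$, and $\gamma_1,\gamma_2>0$.

At most two links of a transition can hold. Call an anchored coloring *regular* if two guarded links hold in every transition. Each track then keeps the same two colors throughout. Different tracks have disjoint colors, because they all meet at time $3$. So a track's colors are not present between its meetings. By Lemma 8, the guards have the same total cost in all regular colorings, and cost at least $\min\{\gamma_1,\gamma_2\}$ more in all other anchored colorings.

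In a regular coloring, each free transition either keeps the colors in their lanes (bit $0$) or exchanges them (bit $1$). Thus left track $j$ spells a vertex $u^j$, and right track $j'$ spells a vertex $v^{j'}$. Every choice of these vertices occurs.

*Testers.* For tracks $j,j'$, vertices $u,v$, and bits $\xi,\zeta$, define a tour on the times $4,\dots,2p+7$. It attends left track $j$ at even times and right track $j'$ at odd times. In both it starts in lane $0$. It changes lanes exactly at the free transitions marked by a $1$ in $u$ and $v$, respectively. Finally, if $\xi=0$ we replace its first group by hub $C$, and if $\zeta=0$ we replace its last group by hub $D$.

In a regular coloring, the color of this tester's group changes $2p+5$ times. Its centers lie among the times $5,\dots,2p+6$, and their indicator string is $\xi z\zeta$. Here $z\in\{0,1\}^{2p}$ records, in interleaved order, where $v$ agrees with $v^{j'}$ and where $u$ agrees with $u^j$. Every center has weight $\eta=2\alpha-1$. By Proposition 2, the tester costs
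$$(2p+5)\alpha-\eta\,\mu(\xi z\zeta),$$
where $\mu$ is the largest number of pairwise nonadjacent ones in a string. We have
$$\mu(1z0)+\mu(0z1)-\mu(1z1)-\mu(0z0)=[z=1^{2p}].\tag{5}$$
Indeed, if $z$ contains a zero, then $\mu$ splits into a sum at that zero and the terms cancel. Otherwise the four terms are $p+1$, $p+1$, $p+1$ and $p$.

For every $j,j',u,v$, we add two testers. They have $(\xi,\zeta)=(1,0),(0,1)$ if $(u,v)\in R_{jj'}$, and $(\xi,\zeta)=(1,1),(0,0)$ otherwise. For fixed $j,j'$, as $(u,v)$ varies, $z$ takes every value exactly once. By (5), the total cost of the testers in a regular coloring is a constant minus
$$\eta\sum_{j,j'}\big[(u^j,v^{j'})\in R_{jj'}\big].$$

Apply Proposition 6 to the keepers, guards and testers, in that order. The optimum then tells us whether a $K$-clique exists. The reduction is polynomial, with $k=4K+4$ and $T=O(\log N)$. The last claim follows because $(\log N)^{f(k)}\le f'(k)N$ for a computable $f'$. □

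### 4.3 Above the Second Threshold

The previous construction needs many tracks, as Theorem 4 says it must. When $\alpha>2\beta_2/3$, two communities can carry all the constraints at once.

**THEOREM 10.** *For fixed costs with $\alpha>2\beta_2/3$, the problem is NP-hard on complete sequences of width at most $7$.*

PROOF. Some power of two $w\ge1$ satisfies $2/3<\alpha/(w\beta_2)\le4/3$. By Proposition 1 and scaling, we may assume $\beta_2=1$ and $2/3<\alpha\le4/3$. Then $\gamma_1,\gamma_2,\gamma_3>0$. We reduce from Vertex Cover on a graph with vertices $1,\dots,N$.

*Chains.* Let $T=12N+7$. A *chain* is a sequence of inner groups, with a guard for each two consecutive ones. We create the following chains.

- Chain $P$ has groups at times $3,4,7,10,\dots,12N+4$.
- Chain $Q$ has groups at times $3,5,8,11,\dots,12N+5$.
- For each vertex $v$, one short chain has groups at times $12v-2,12v-1,12v$. Its last group is $g_v$.
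- For each vertex $v$, two short chains have groups at times $12v+3,12v+4,12v+5$. Their first groups are $h_v$ and $h'_v$.

At most three inner groups occur at a time, so the width is at most $7$.

Call an anchored coloring *regular* if each chain has one color. The chains $P$ and $Q$ share a time with each other, and each shares a time with every short chain. So in a regular coloring, their two colors are used on no other chain. By Lemma 8, the guards have the same total cost in all regular colorings, and cost at least $\min_\ell\gamma_\ell$ more in all other anchored colorings.

A regular coloring *selects* $v$ if $\chi(g_v)=\chi(h_v)$. For any set $S$ of vertices, some regular coloring selects exactly $S$ and has $\chi(g_v)=\chi(h'_v)$ for all $v\notin S$.

*Edge tours.* For an edge $uv$ with $u<v$, let $M=4(v-u)\ge4$, and measure time from $12u$. The tour of this edge has a word on the times $0,\dots,3M+3$. It attends

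- $g_u,h_u,g_v,h_v$ at times $0,3,3M,3M+3$;
- $P$ at times $4,7,\dots,3M+1$, and $Q$ at times $2,5,\dots,3M-1$;
- $C$ and $D$ alternately at the remaining times $1,6,9,\dots,3M-3,3M+2$.

For $M=4$, the tour is
$$\cdots A\ \ g_u\ C\ Q\ \ h_u\ P\ Q\ \ D\ P\ Q\ \ C\ P\ Q\ \ g_v\ P\ D\ \ h_v\ \ B\cdots$$

Fix a regular coloring. Let $\theta=1$ if it selects $u$ or $v$, and $\theta=0$ otherwise. Put $F=2M+3\alpha+2\min\{\alpha,1\}$. We claim that the tour costs exactly $F$ if $\theta=1$, and at least $F+\gamma_3$ if $\theta=0$.

The chains $P$ and $Q$ give $2M-2$ bonds of length $3$, starting at the times
$$2,4,5,7,8,\dots,3M-4,3M-2.$$
There is also a bond of length $3$ starting at $0$ if $u$ is selected, and one starting at $3M$ if $v$ is selected. When these bonds are ordered by starting time, two of them are incompatible exactly when they are consecutive. So at most $M-1+\theta$ of them are compatible.

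Every other bond has length at least $6$, and therefore contains one of the length-$3$ bonds of $P$ or $Q$. Replacing it by that bond preserves compatibility. Hence every compatible family has at most $M-1+\theta$ bonds.

If $\alpha\le1$, each bond contributes at most $3\alpha-2=\gamma_3$ to the sum in (4). Since $m=3M+4$, the tour costs at least
$$(3M+5)\alpha-\gamma_3(M-1+\theta)=F+\gamma_3(1-\theta).$$

If $\alpha>1$, we use (3). No color occurs more than $M$ times in the word. So a subsequence with $\sigma\le1$ has $b+(1-\alpha)\sigma\le M-\alpha$. One with $\sigma\ge2$ has $b+(1-\alpha)\sigma\le M+1+\theta-2\alpha$. Both bounds are at most $M-\alpha+\theta(2-\alpha)$, so (3) again gives $F+\gamma_3(1-\theta)$.

For the upper bound, suppose $u$ is selected. Use the color of $g_u$ at times $0,\dots,3$ and the color of $P$ at times $4,\dots,3M+1$. At the last two times, either keep the color of $P$ or follow the groups, whichever is cheaper. Including entry from $A$ and exit to $B$, this costs three switches, $2M$ visits, and a further $2\min\{\alpha,1\}$.

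There are no absences. The color of $g_u$ is not present at times $1$ and $2$, and the tour attends every meeting of $P$ while it has that color. If $v$ is selected, reflect this trajectory in time and use $Q$ in place of $P$. This proves the claim.

*Counters.* For each vertex $v$, add a guard for the link $(g_v,h'_v)$, and call it a *counter*. In a regular coloring it costs at least $2\alpha+2$, with equality if this link holds.

If $v$ is selected, the link does not hold. In that case the colored snapshots at times $12v,\dots,12v+3$ are always the same up to renaming of colors. By the first assertion of Lemma 7, the counter then costs an amount $\kappa$ that depends only on $\alpha$ and $\beta_1$. By Lemma 8, $\kappa>2\alpha+2$.

Apply Proposition 6 to the keepers, chain guards, edge tours and counters, in that order. An optimal coloring is regular, and it selects a vertex cover. Among colorings that select a given cover $S$, the least cost of the counters is $N(2\alpha+2)+(\kappa-2\alpha-2)|S|$. So an optimal coloring selects a minimum vertex cover. □

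### 4.4 Unobserved Individuals

Finally, we show that Theorems 4 and 5 need the assumption of completeness. We use two known results: Vertex Cover is APX-hard on cubic graphs [3], and Multiway Cut is APX-hard with three terminals [8]. Multiway Cut is also the starting point of the hardness proof in [12].

**THEOREM 11.** *Fix costs with $\alpha,\beta_2>0$, and allow unobserved individuals. The problem is APX-hard at width $1$ if $\beta_1>0$, and at width $3$ if $\beta_1=0$.*

PROOF. A *pair* $(g,h)$ is an individual observed only in $g$ and, later, in $h$.

*Case 1: $\beta_1=0$.* Take an instance of Multiway Cut with three terminals and no isolated vertices, and subdivide any edge between terminals. Make a group for each vertex, with the terminals at time $1$ and the other vertices at distinct later times. Make a pair for each edge. A pair costs $0$ if its groups have the same color, and $\min\{\alpha,\beta_2\}$ otherwise. The only constraint on the coloring is that the terminals have distinct colors. So the problem is Multiway Cut, scaled by $\min\{\alpha,\beta_2\}$.

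*Case 2: $\beta_1>0$.* By Proposition 1, we may assume $\beta_1,\beta_2\ge2\alpha$. Any visit or absence can then be replaced by at most two switches, so we consider trajectories with neither.

Let $\mathrm{next}(g)$ be the first time after $g$ at which its color is present, or $+\infty$ if there is none. Define $\mathrm{prev}(h)$ symmetrically. A pair $(g,h)$ needs one switch before $g$ if $\chi(g)$ is present earlier, and one after $h$ if $\chi(h)$ is present later. Between $g$ and $h$ it needs

- no switch if $h$ is the next group with the color of $g$;
- otherwise, one switch if $\mathrm{prev}(h)<\mathrm{next}(g)$;
- otherwise, two switches, through an unused color.

In particular, the pair costs $0$ exactly when $\{g,h\}$ is an entire color class.

Given a cubic graph with vertices $1,\dots,N$ and edge set $E$, create one group per time step, in the order
$$g'_1,\dots,g'_N,\quad g_1,h_1,\dots,g_N,h_N,\quad h'_1,\dots,h'_N.$$
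For each vertex $v$, add four copies of each of the four pairs in $\{g_v,g'_v\}\times\{h_v,h'_v\}$, and one extra pair $(g_v,h_v)$. For each edge $uv$ with $u<v$, add the pair $(g_u,h_v)$.

Say that $v$ has *type 1* if $\{g_v,h_v\}$ and $\{g'_v,h'_v\}$ are color classes. Say that it has *type 2* if $\{g_v,h'_v\}$ and $\{g'_v,h_v\}$ are color classes. In either type, the four pairs of $v$ cost $2\alpha$ per copy. If $v$ has neither type, at most one of them costs $0$, so they cost at least $3\alpha$ per copy.

When all vertices have a type, the extra pair of $v$ costs $0$ in type 1 and $\alpha$ in type 2. An edge pair costs $2\alpha$ if both its ends have type 1, and $\alpha$ otherwise.

Given any coloring, change every vertex without a type to type 2, using new colors. Each such vertex saves at least $4\alpha$ on its copied pairs. Its extra pair and its three edge pairs now cost $\alpha$ each, and no other pair is affected. So the total cost does not increase, and it becomes
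$$\alpha\big(8N+|E|+|S|+\#\{\text{edges not covered by }S\}\big),$$
where $S$ is the set of vertices of type 2. Adding one end of each uncovered edge turns $S$ into a vertex cover.

Hence the optimum is $\alpha(8N+|E|+\tau)$, where $\tau$ is the minimum size of a vertex cover. A coloring within $\alpha d$ of the optimum gives a cover of size at most $\tau+d$. In a cubic graph, $|E|=3N/2$ and $\tau\ge N/2$, so the optimum is at most $20\alpha\tau$. The reduction therefore preserves APX-hardness. □

## 5. CONCLUSIONS

We have classified Minimum Community Interpretation for all fixed costs, assuming P ≠ NP. On complete sequences, the range $\alpha\le\beta_2/2$ in which matching is exact is the entire polynomial range. Bounding the width by any constant of at least $7$ extends this range to exactly $\alpha\le2\beta_2/3$. Beyond it, complete sequences of bounded width still have a linear-time approximation scheme. With unobserved individuals, bounded width gives neither an exact polynomial algorithm nor an approximation scheme.

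Our algorithms are theoretical, and we have not implemented them. Two questions remain open. The first is where the threshold lies for complete sequences of widths $2$ through $6$. The second is whether Theorem 4 survives when individuals may be unobserved for only a bounded number of consecutive steps.

## 6. REFERENCES

[1] V. Agdur, J. Enright, L. Larios-Jones, K. Meeks, F. Skerman, and E. Yates. Approximating temporal modularity on graphs of small underlying treewidth. arXiv:2507.17541, 2025.

[2] A. V. Aho and M. J. Corasick. Efficient string matching: An aid to bibliographic search. *Comm. ACM*, 18(6):333–340, 1975.

[3] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.

[5] T. Y. Berger-Wolf and J. Saia. A framework for analysis of dynamic social networks. In *Proc. 12th ACM SIGKDD*, pages 523–528, 2006.

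[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 72(8):1346–1367, 2006.

[7] J. Chen, H. Molter, M. Sorge, and O. Suchý. Cluster editing for multi-layer and temporal graphs. arXiv:1709.09100, 2017.

[8] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Computing*, 23(4):864–894, 1994.

[9] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[10] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1):130–136, 1985.

[11] C. Tantipathananandh and T. Berger-Wolf. Constant-factor approximation algorithms for identifying dynamic communities. In *Proc. 15th ACM SIGKDD*, 2009.

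[12] C. Tantipathananandh, T. Berger-Wolf, and D. Kempe. A framework for community identification in dynamic social networks. In *Proc. 13th ACM SIGKDD*, pages 717–726, 2007.
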